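# Fast and Furious Learning in Every Zero-Sum Game: Volume Expansion as a Regret Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-the-Regularized-Leader (FTRL) with a *constant* stepsize has linear regret against an adversary. In zero-sum self-play, Gradient Descent is known to achieve $O(\sqrt T)$ regret on $2\times2$ and Rock-Paper-Scissors games, but in general games it inherits the arbitrarily slow polynomial rates of Fictitious Play. We show that barrier regularizers escape this obstruction. In *every* bilinear zero-sum game over compact convex sets, for *every* constant stepsize and *almost every* initialization, FTRL with any self-concordant barrier has regret $\tilde O(T^{2/3})$. The exponent cannot be lowered uniformly over self-concordant regularizers. Steeper barriers on the simplex do better. One gives $\tilde O(T^{2-\sqrt2})$ in every matrix game. Another gives the "fast and furious" rate $\tilde O(\sqrt T)$, tight up to logarithms, in every matrix game with an interior equilibrium. The proofs charge the growth of energy to the expansion of volume, and show that almost every trajectory can expand volume only polynomially.

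## 1 Introduction

The standard regret bound for FTRL with stepsize $\eta$ has the form $1/\eta+\eta T$. Against an adversary, the second term is unavoidable, so the stepsize must vanish with the horizon. A learner in a zero-sum game faces another learner, however, and it may need far less caution.

Bailey and Piliouras (2019) gave the first evidence for this. They proved that Gradient Descent (GD) with any constant stepsize has $O(\sqrt T)$ regret in $2\times2$ games with a unique interior equilibrium. They called this behavior *fast and furious*, and predicted that it extends to other FTRL algorithms and to large games. Lazarsfeld, Piliouras, Sim and Wibisono (2025) obtained the first high-dimensional case: $O(\sqrt T)$ regret on weighted Rock-Paper-Scissors (RPS) games, for sufficiently large stepsizes and almost all symmetric initializations. They left open smaller stepsizes, other games and other regularizers.

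Their analysis treats GD as a form of Fictitious Play (FP), and this approach has since met an obstruction. The general upper bound for FP has an exponent that tends to one with the dimension (Robinson, 1951; Shapiro, 1958). Wang (2025) refuted Karlin's conjectured $O(\sqrt T)$ bound without using ties, and Abernethy, Lazarsfeld and Wibisono (2026) constructed games with regret $\Theta(T^{1-1/k})$ for every $k$. These examples transfer to GD on an open set of initializations (Remark 1). So GD admits no regret exponent below one that is valid in all games, even if a null set of initializations is discarded.

Is this a feature of constant stepsizes, or only of the regularizer?

**Our Contributions.** We show that it is a feature of the regularizer. The following upper bounds hold for unmodified FTRL, with any constant stepsize and almost every initialization. They cover both symmetric learning and general two-player games.

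- **(Theorem 1)** Every self-concordant barrier has regret $\tilde O(T^{2/3})$ in every zero-sum game. For the log-barrier on $n$ strategies with $\eta=1$, the bound is $\tilde O(n^{1/3}T^{2/3})$, with no game-dependent constant.
- **(Theorem 2)** The exponent $2/3$ in the bound of Theorem 1 cannot be reduced, already for one four-dimensional game.
- **(Theorem 3)** In every matrix game, $\frac12$-Tsallis entropy has regret $\tilde O(T^{3/4})$, and the barrier $\sum_i x_i^{-\sqrt2}$ has regret $\tilde O(T^{2-\sqrt2})=O(T^{0.586})$.
- **(Theorem 4)** In every matrix game with an interior equilibrium, the barrier $\sum_i e^{1/x_i}$ has regret $O(\sqrt T\log^{3/2}T)$. Its regret is $\Omega(\sqrt T)$ in nondegenerate symmetric games of this kind.

To our knowledge, these are the first bounds for constant-stepsize FTRL in general zero-sum games with a dimension-free exponent below one. Theorem 4 attains the rate of Bailey and Piliouras, up to logarithms, in every dimension. An arbitrarily small barrier suffices. For example, adding any positive multiple of the log-barrier to GD reduces its regret on the hard games above from $T^{1-1/k}$ to $\tilde O(T^{2/3})$.

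Earlier proofs identify the order in which strategies are played, which seems out of reach in a general game. We instead follow all trajectories at once. Cheung and Piliouras (2019, 2020) discovered that FTRL expands volume in zero-sum games, and used this to prove chaos and instability. We use it to prove low regret. The set of reachable states has polynomial volume, so almost every trajectory has a logarithmic budget of log-expansion. Our main inequality shows that, under a barrier, every burst of energy growth spends part of that budget.

## 2 Preliminaries

Let $X\subset\mathbb R^n$ be compact and convex, of dimension $d\ge1$, with relative interior $X^\circ$. Let $V$ be the span of $X-X$, and $P$ the orthogonal projection onto $V$. Write
$$|y|_X=\max_{x,x'\in X}\langle y,x-x'\rangle .$$
"Almost every" refers to Lebesgue measure on $X$, and $\tilde O$ hides logarithmic factors.

### 2.1 Online Learning in Zero-Sum Games

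A *game* consists of $X$ and a matrix $A=-A^\top$, scaled so that $|\langle x,Ax'\rangle|\le1$ on $X\times X$. In particular $|Ax|_X\le2$. An *equilibrium* is a point $x^*\in X$ with $\langle x^*,Ax\rangle\ge0$ for all $x\in X$. It is *interior* if $x^*\in X^\circ$. The regret of a sequence of plays is
$$\mathrm{Reg}(T)=\max_{x\in X}\sum_{t=0}^T\langle x,Ax^t\rangle .$$
This formulation covers two settings.

- **Symmetric learning.** Take $X=\Delta_n$. Both players play $x^t$, and each has regret $\mathrm{Reg}(T)$.
- **General two-player games.** For a payoff $\langle x_1,Mx_2\rangle\in[-1,1]$, take $X=X_1\times X_2$ and $A(x_1,x_2)=\frac12(Mx_2,-M^\top x_1)$. Then $2\,\mathrm{Reg}(T)$ is the sum of the players' regrets. It equals $T+1$ times the duality gap of their average strategies.

### 2.2 FTRL and Its Energy

A *regularizer* is a $C^2$ function $\phi:X^\circ\to\mathbb R$ whose Hessian is positive definite on $V$ and whose gradient norm diverges at the relative boundary. All derivatives of $\phi$ are taken along $V$. Its *local norm* is $\|v\|_x^2=\langle v,\nabla^2\phi(x)v\rangle$. Its *energy* and *choice map* are
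$$\phi^*(y)=\max_{x\in X^\circ}\{\langle x,y\rangle-\phi(x)\},\qquad Q(y)=\nabla\phi^*(y).$$
The point $Q(y)$ is the maximizer. It satisfies $\nabla\phi(Q(y))=Py$, and so is $C^1$ in $y$ (Rockafellar, 1970, §26).

We initialize FTRL as Lazarsfeld et al. (2025) do, with an arbitrary $x^0\in X$ and $y^0=0$:
$$y^{t+1}=y^t+\eta Ax^t,\qquad x^{t+1}=Q(y^{t+1}).\tag{FTRL}$$
On $X_1\times X_2$ with $\phi=\phi_1+\phi_2$, this is simultaneous FTRL by the two players.

Define
$$s_t=\langle x^{t+1}-x^t,Ax^t\rangle=\langle x^{t+1},Ax^t\rangle,\qquad S(T)=\sum_{t=1}^Ts_t .$$
The energy grows by at most $\eta s_t$ in round $t$. Monotonicity of $Q$ gives $s_t\in[0,1]$ for $t\ge1$. Since $\phi$ may be unbounded, we measure its range on a shrunken copy of $X$:
$$\Lambda(\lambda)=\inf_{c\in X^\circ}\max_{x\in X}\phi\big((1-\lambda)x+\lambda c\big)-\min\phi,\qquad \Lambda_T=\Lambda\Big(\frac1{T+1}\Big).$$
The following reduction is standard (see Appendix B.1).

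**Proposition 1.**

*(a) For $0<\lambda\le1$, $\ \mathrm{Reg}(T)\le S(T)+1+2\lambda(T+1)+\Lambda(\lambda)/\eta$.*

*(b) If the game has an interior equilibrium, then $\mathrm{Reg}(T)\le2S(T)+O(1)$.*

In a two-player game, $s_t$ is a sum of two nonnegative terms, one for each player. The proof of (a) therefore bounds the individual regrets as well, up to absolute constants.

**Remark 1 (Gradient Descent can be slow).** GD uses $\phi=\frac12\|x\|_2^2$, whose gradient stays bounded. For every $k\ge2$, Abernethy et al. (2026, Theorem 1.1) give a rational skew-symmetric matrix on which FP, started at a certain vertex $e_j$, has unique best responses and regret $\Theta(T^{1-1/k})$. Scale its entries into $[-1,1]$ and let $D$ be a common denominator. The leading score then always leads by at least $1/D$. If $\|x^0-e_j\|_1\le1/(4D)$ and $\eta>2D$, induction shows that the same coordinate leads $y^t$ by more than one. So GD plays exactly the vertices that FP plays, and it has regret $\Theta(T^{1-1/k})$.

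## 3 A Volume View of FTRL

### 3.1 Geometry of Cumulative Play

Let $w^t=\sum_{k<t}x^k$. Then $w^1=x^0$, and for $t\ge1$,
$$w^{t+1}=F(w^t),\qquad F(w)=w+Q(\eta Aw).$$
Let $J_t$ be the determinant of the derivative of $F$ along $V$ at $w^t$, and set
$$W(T)=\sum_{t=1}^T\log J_t .$$
We also need the size of the game in the local norm:
$$\sigma_t=\eta\max\{\langle u,Av\rangle:\ u,v\in V,\ \|u\|_{x^t},\|v\|_{x^t}\le1\}.$$

**Lemma 1 (Volume budget).** *For every game, regularizer and $\eta>0$, we have $J_t\ge1+\sigma_t^2$. If $x^0$ is uniform on $X$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*
$$W(T)\le L_T:=(d+2)\log(T+1)+\log(1/\delta)\qquad\text{for all }T\ge1 .$$

The proof is in Appendix B.2. Skew-symmetry makes $F$ injective for every stepsize, and $w^{T+1}$ lies in $(T+1)X$. The average of $J_1\cdots J_T$ is therefore at most $(T+1)^d$.

Letting $\delta\to0$ gives $W(T)=O(\log T)$ for almost every $x^0$. Little randomness is needed. If $x^0=(1-\varepsilon)\bar x+\varepsilon u$, with $\bar x\in X$ arbitrary and $u$ uniform, then the density of $x^0$ is at most $\varepsilon^{-d}$ times the uniform one. This adds only $d\log(1/\varepsilon)$ to $L_T$.

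### 3.2 Bounds on Energy Growth via the Volume Budget

The rate at which volume pays for energy depends on one property of the regularizer.

**Definition 1.** A nondecreasing function $g:[0,\infty)\to[1,\infty)$ is a *modulus* for $\phi$ if, whenever $x=Q(y)$ and $x'=Q(y')$,
$$\|x'-x\|_x^2\le g(|y'-y|_X)\,\langle y'-y,x'-x\rangle .$$

**Lemma 2 (Energy costs volume).** *If $\phi$ has modulus $g$, then for every initialization and all integers $T,\tau\ge1$,*
$$S(T)\le2\lceil T/\tau\rceil+10\,\tau\,g(2\eta)\,g(2\eta\tau)\,W(T).$$

**Intuition.** Consider the log-barrier on three strategies that beat one another cyclically. Suppose the two leaders swap places while the third trails by $\tau$. The swap adds a constant to the energy, and the next swap is about $\tau$ rounds away. The trailing strategy still has weight about $1/\tau$, so the swap also expands volume by a factor of about $1+\tau^{-2}$. Thus $k$ such swaps require both $k\tau\lesssim T$ and $k\tau^{-2}\lesssim\log T$, which gives $k=\tilde O(T^{2/3})$. Under GD, the trailing strategy has weight zero and the swap costs no volume.

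**Proof Sketch of Lemma 2.** Divide time into windows of length $\tau$. Within a window, replace each payoff vector by the first one. The resulting sum telescopes to at most one. The error in each round is the form $A$ applied to two displacements of the play. The modulus bounds their local norms, and $J_t$ bounds the local norm of $A$. Appendix B.3 gives the details.

## 4 Analysis of Self-Concordant Barriers

### 4.1 $\tilde O(T^{2/3})$ Regret in Every Game

A regularizer is *self-concordant* if it is $C^3$, tends to infinity at the relative boundary, and satisfies $|D^3\phi(x)[v,v,v]|\le2\|v\|_x^3$. It is a *$\nu$-barrier* if also $\langle\nabla\phi(x),v\rangle^2\le\nu\|v\|_x^2$. In that case $\Lambda_T\le\nu\log(T+1)$ (Nesterov and Nemirovskii, 1994, Proposition 2.3.2).

The log-barrier $-\sum_i\log x_i$ on $\Delta_n$ has $\nu=n$. On an arbitrary $X$, the entropic barrier has $\nu=O(d)$ (Bubeck and Eldan, 2015). FTRL with the entropic barrier plays the mean of the exponential-weights distribution on $X$.

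**Theorem 1.** *Fix any game, any self-concordant regularizer and any $\eta>0$. Let $x^0$ be uniform on $X$, and put $b_T=(1+\eta)L_T$. With probability at least $1-\delta$, for all $T\ge1$,*
$$\mathrm{Reg}(T)\le3+\frac{\Lambda_T}{\eta}+86\max\Big\{(b_TT)^{1/2},\ (\eta\,b_TT^2)^{1/3}\Big\}.$$
*In particular, every $\nu$-barrier has regret $O(T^{2/3}\log^{1/3}T)$ from almost every initialization.*

The proof (Appendix C.1) applies Lemmas 1 and 2 with the modulus $g(\rho)=2+\rho$.

With the log-barrier and $\eta=1$, average play in any game with $n$ strategies is therefore an $\varepsilon$-equilibrium after $\tilde O(n/\varepsilon^3)$ rounds, with high probability. For $T^{-1/2}\le\eta\le1$ and fixed $d$, the theorem replaces the adversarial term $\eta T$ by $\tilde O((\eta T^2)^{1/3})$.

### 4.2 Sharpness of the Exponent

The bound of Theorem 1 depends on the regularizer only through its range $\Lambda_T$. Among bounds of that form, the exponent is optimal.

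**Theorem 2.** *Let $X=\{x\in\mathbb C^2:|x_1|,|x_2|\le1\}$, viewed in $\mathbb R^4$. Let $Ax=\frac{\mathrm i}{2}x$ and $\eta=8$. There is an absolute constant $K$ such that, for every integer $N\ge K$, some self-concordant regularizer satisfies $\Lambda_T=O(N^2+\log(T+1))$ and*
$$\mathrm{Reg}(T)\ge\tfrac14\sqrt{NT}-KN^2\qquad\text{for every }x^0\in X\text{ and }T\ge1 .$$

Take $N=\lfloor T^{1/3-\gamma}\rfloor$ with $\gamma>0$ small. The regret is then $\Omega(T^{2/3-\gamma/2})$, while $\Lambda_T=O(T^{2/3-2\gamma})$. So no bound $\tilde O(\Lambda_T+T^\beta)$ with $\beta<2/3$ holds uniformly over self-concordant regularizers. The regularizer here varies with the horizon. We do not claim that $2/3$ is the exact exponent of a fixed barrier.

**Proof Sketch of Theorem 2.** Under the usual barrier, the two dual coordinates spiral outward independently. We start them at radii in the ratio $N:1$ and add a bounded term to the energy that locks their angular speeds. The small spiral turns quickly, and so produces energy quickly. The lock passes most of this energy to the large spiral, which keeps the small one small. Appendix C.2 shows, with a pendulum-type Lyapunov function, that the lock never breaks.

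## 5 Analysis of Separable Regularizers on Matrix Games

In this section $X$ is a simplex or a product of simplices, and $\phi(x)=\sum_i\theta_i(x_i)$. Constants may depend on the game, the regularizer, $\eta$ and $x^0$.

**Definition 2.** For $1<q<\infty$, the regularizer has *order $q$* if every $\theta_i''(a)$ lies between two positive constant multiples of $a^{-q}$ on $(0,1]$. It has *exponential order* if the same holds with $a^{-4}e^{1/a}$.

Adding $\frac12\|x\|_2^2$ or the negative entropy to $\phi$ does not change its order. Neither does rescaling a player's regularizer, so the players may use different stepsizes.

**Lemma 3.** *A regularizer of order $q$ has modulus $C(1+\rho)^{1/(q-1)}$, and one of exponential order has modulus $C\log^2(e+\rho)$, for some constant $C$.*

The results of this section are proved in Appendix D.

### 5.1 Power Regularizers in Every Game

**Theorem 3.** *Let $\phi$ have order $q$. In every game, for every $\eta>0$ and almost every $x^0$,*
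$$\mathrm{Reg}(T)=\tilde O\Big(T^{\frac q{2q-1}}+T^{\frac{q-2}{q-1}}\Big).$$
*If the game has an interior equilibrium, the second term can be dropped.*

A steeper barrier makes energy more expensive, but it leaves more weight on poor strategies. The two effects balance at $q=2+\sqrt2$.

| $\theta_i(a)$ | Order | Regret in every game |
|---|---|---|
| $-\sqrt a$ (Tsallis) | $3/2$ | $\tilde O(T^{3/4})$ |
| $-\log a$ | $2$ | $\tilde O(T^{2/3})$ |
| $\frac12a^2-\varepsilon\log a$, or $a\log a-\varepsilon\log a$ | $2$ | $\tilde O(T^{2/3})$ |
| $a^{-\sqrt2}$ | $2+\sqrt2$ | $\tilde O(T^{2-\sqrt2})$ |

### 5.2 $\tilde\Theta(\sqrt T)$ Regret with an Interior Equilibrium

Call $x\in\Delta_n$ a *rest point* if $(Ax)_i=0$ for all $i\in\mathrm{supp}(x)$. A symmetric game is *nondegenerate* if it has finitely many rest points. This holds whenever all even-order principal minors of $A$ are nonzero, since each support then carries at most one rest point. Three-strategy RPS is an example.

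**Theorem 4.** *Let $\phi$ have exponential order, for instance $\phi(x)=\sum_ie^{1/x_i}$. Suppose the game has an interior equilibrium. For every $\eta>0$ and almost every $x^0$:*

*(a) $\mathrm{Reg}(T)=O(\sqrt T\log^{3/2}T)$.*

*(b) If $X=\Delta_n$ and the game is nondegenerate, then $\mathrm{Reg}(T)=\Omega(\sqrt T)$.*

This regularizer depends on neither the horizon nor the payoffs. It also does not conceal a vanishing stepsize. Against the payoff sequence $v,-v,v,\dots$ with $Pv\ne0$, it loses the fixed amount $\langle v,Q(\eta v)-Q(0)\rangle>0$ every two rounds, and so has linear regret.

## 6 Discussion and Future Work

Constant stepsizes are compatible with a dimension-free regret exponent in every zero-sum game. The exponents we obtain depend on how slowly the regularizer withdraws weight from trailing strategies. They do not depend on the overall strength of the regularization.

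Several questions remain open.

- We do not know whether the exceptional set of initializations is ever nonempty for these regularizers.
- The exact exponent for the log-barrier on the simplex may be below $2/3$.
- Theorem 4(a) fails without an interior equilibrium, since a dominated strategy can keep weight of order $1/\log t$. Can one fixed regularizer beat $2-\sqrt2$ in all games?
- Multiplicative Weights on finitely many actions has an exponential modulus, so our method gives it no polynomial saving. Does it, or GD, have a dimension-free exponent in almost every game?

## References

- J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.
- J. Abernethy, K. Lai and A. Wibisono. Fast convergence of fictitious play for diagonal payoff matrices. *SODA*, 2021.
- J. Abernethy, J. Lazarsfeld and A. Wibisono. Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768, 2026.
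- J. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.
- J. Bailey and G. Piliouras. Fast and furious learning in zero-sum games: Vanishing regret with non-vanishing step sizes. *NeurIPS*, 2019.
- S. Bubeck and R. Eldan. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*, 2015.
- Y. K. Cheung and G. Piliouras. Vortices instead of equilibria in minmax optimization. *COLT*, 2019.
- Y. K. Cheung and G. Piliouras. Chaos, extremism and optimism: Volume analysis of learning in games. *NeurIPS*, 2020.
- C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*, 2014.
- J. Lazarsfeld, G. Piliouras, R. Sim and A. Wibisono. Fast and furious symmetric learning in zero-sum games: Gradient descent as fictitious play. *COLT*, 2025. arXiv:2506.13086.
- D. Leslie and E. Collins. Generalised weakened fictitious play. *Games and Economic Behavior*, 2006.
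- P. Mertikopoulos, C. Papadimitriou and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- A. Rakhlin and K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
- J. Robinson. An iterative method of solving a game. *Annals of Mathematics*, 1951.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- H. Shapiro. Note on a computation method in the theory of games. *Communications on Pure and Applied Mathematics*, 1958.
- Y. Wang. Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902, 2025.
- A. Wibisono, M. Tao and G. Piliouras. Alternating mirror descent for constrained min-max games. *NeurIPS*, 2022.

## Appendix A: Additional Related Work

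**Volume and energy.** Continuous-time FTRL preserves volume (Mertikopoulos et al., 2018), while discrete-time FTRL gains energy (Bailey and Piliouras, 2018). The closest work to Lemma 1 is that of Cheung and Piliouras. Their 2019 paper proves injectivity and volume expansion for small stepsizes. Their 2020 paper compares exponential expansion with the polynomial volume of the reachable set, in order to force trajectories toward the boundary. Lemma 1 is an integrated form of that comparison, valid for all stepsizes. The new ingredient is Lemma 2, which turns it into a regret bound.

**Fictitious Play.** Daskalakis and Pan (2014) obtained slow rates through adversarial tiebreaking. Abernethy et al. (2021) proved $O(\sqrt T)$ regret for diagonal games with lexicographic tiebreaking. Leslie and Collins (2006) proved convergence, without a rate, for variants with asymptotically exact best responses.

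**Other algorithms.** Abernethy et al. (2008) introduced self-concordant barriers as FTRL regularizers. Optimism (Rakhlin and Sridharan, 2013) and alternation (Wibisono et al., 2022) give rates faster than $\sqrt T$, but they change the update rule and restrict the stepsize.

## Appendix B: Energy and Volume

### B.1 Proof of Proposition 1

By convexity, for every $t\ge0$,
$$\phi^*(y^{t+1})-\phi^*(y^t)\le\langle x^{t+1},y^{t+1}-y^t\rangle=\eta s_t .$$
Also $s_0\le1$ and $\phi^*(0)=-\min\phi$. For $u\in X^\circ$, the inequality $\langle u,y^{T+1}\rangle\le\phi(u)+\phi^*(y^{T+1})$ therefore gives
$$\sum_{t=0}^T\langle u,Ax^t\rangle\le\frac{\phi(u)-\min\phi}{\eta}+1+S(T).\tag{1}$$

For (a), take $u=(1-\lambda)x+\lambda c$ and use $\langle x-u,Ax^t\rangle\le2\lambda$.

For (b), take $u=\frac12(x+x^*)$. Then $\langle u,Ax^t\rangle\ge\frac12\langle x,Ax^t\rangle$. As $x$ ranges over $X$, the point $u$ ranges over a compact subset of $X^\circ$, on which $\phi$ is bounded. ∎

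### B.2 Proof of Lemma 1

**The determinant.** The derivative of $F$ along $V$ at $w^t$ is $I+B_t$, where
$$B_t=\eta\,(\nabla^2\phi(x^t))^{-1}PA|_V .$$
For $u,v\in V$ we have $\langle u,\nabla^2\phi(x^t)B_tv\rangle=\eta\langle u,Av\rangle$. So $B_t$ is skew-adjoint for the local inner product, and its operator norm is $\sigma_t$. Its nonzero eigenvalues come in pairs $\pm\mathrm i\mu_j$, and the largest $\mu_j$ is $\sigma_t$. Hence
$$J_t=\prod_j(1+\mu_j^2)\ge1+\sigma_t^2 .$$

**Injectivity.** Suppose $F(w)=F(w')$, and put $x=Q(\eta Aw)$ and $x'=Q(\eta Aw')$. Then $x'-x=-(w'-w)$, so
$$\langle\nabla\phi(x')-\nabla\phi(x),x'-x\rangle=-\eta\langle A(w'-w),w'-w\rangle=0 .$$
Strict convexity gives $x=x'$, and therefore $w=w'$.

**The budget.** The map $x^0\mapsto w^{T+1}$ is thus $C^1$ and injective. It sends $X$ into $(T+1)X$, and its Jacobian is $e^{W(T)}$. By change of variables,
$$\int_Xe^{W(T)}\,dx^0\le(T+1)^d\,\mathrm{vol}(X).$$
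Markov's inequality gives $\Pr[W(T)>L_T]\le\delta(T+1)^{-2}$. Summing over $T\ge1$ completes the proof. ∎

### B.3 Proof of Lemma 2

Put $\Gamma=\tau g(2\eta)g(2\eta\tau)\ge1$. Consider a window $\{k,\dots,\ell\}$ with $k\ge1$ and at most $\tau$ rounds. Define
$$f_t=\langle x^{t+1}-x^t,\,A(x^t-x^k)\rangle .$$
Then $s_t=\langle x^{t+1}-x^t,Ax^k\rangle+f_t$. The first term telescopes, so
$$\sum_{t=k}^\ell s_t=\langle x^{\ell+1},Ax^k\rangle+\sum_{t=k}^\ell f_t\le1+\sum_{t=k}^\ell f_t .\tag{2}$$

We have $|y^{t+1}-y^t|_X\le2\eta$ and $|y^k-y^t|_X\le2\eta\tau$. Applying Definition 1 twice with base point $x^t$ gives
$$\|x^{t+1}-x^t\|_{x^t}^2\le\eta\,g(2\eta)\,s_t,\qquad\|x^k-x^t\|_{x^t}^2\le2\eta\tau\,g(2\eta\tau).$$
By the definition of $\sigma_t$ and the AM–GM inequality,
$$f_t\le\frac{\sigma_t}{\eta}\,\|x^{t+1}-x^t\|_{x^t}\,\|x^k-x^t\|_{x^t}\le\sigma_t\sqrt{2\Gamma s_t}\le\tfrac12s_t+\Gamma\sigma_t^2 .$$

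If $\sigma_t\le1$, Lemma 1 gives $\sigma_t^2\le\log J_t/\log2$. If $\sigma_t>1$, then $\log J_t>\log2$, while expanding the definition of $f_t$ gives $f_t\le3$. Since $3/\log2<5$, in both cases
$$f_t\le\tfrac12s_t+5\Gamma\log J_t .$$
Substituting in (2) yields
$$\sum_{t=k}^\ell s_t\le2+10\Gamma\sum_{t=k}^\ell\log J_t .$$
Finally, partition $\{1,\dots,T\}$ into $\lceil T/\tau\rceil$ windows and sum. ∎

## Appendix C: Self-Concordant Regularizers

### C.1 Proof of Theorem 1

Let $x=Q(y)$ and $x'=Q(y')$. Write $r=\|x'-x\|_x$ and $D=\langle y'-y,x'-x\rangle$. Self-concordance implies $D\ge r^2/(1+r)$ (Nesterov, 2004, Theorem 4.1.7). Hence $r\le1+D$, and
$$r^2\le(1+r)D\le(2+D)D\le(2+|y'-y|_X)\,D .$$
So $g(\rho)=2+\rho$ is a modulus.

Write $b=b_T\ge1$. On the event of Lemma 1, Lemma 2 gives
$$S(T)\le2\lceil T/\tau\rceil+40b\tau+40\eta b\tau^2 .$$
Let $\tau_0=\min\{(T/b)^{1/2},(T/(\eta b))^{1/3}\}\le T$. If $\tau_0<1$, then $S(T)\le T\le T/\tau_0$. Otherwise take $\tau=\lfloor\tau_0\rfloor\ge\tau_0/2$. The three terms are then at most $6T/\tau_0$, $40T/\tau_0$ and $40T/\tau_0$.

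In both cases $S(T)\le86T/\tau_0$. Now apply Proposition 1(a) with $\lambda=1/(T+1)$. ∎

### C.2 Proof of Theorem 2

We choose a small constant $\epsilon$, then a large constant $K$, and let $N\ge K$. Constants in $O(\cdot)$ are independent of $\epsilon,K,N,t$ unless a subscript indicates otherwise. Write $z_j=r_je^{\mathrm i\vartheta_j}$.

**Step 1: The regularizer.** Let $\phi_0(x)=-\sum_j\log(1-|x_j|^2)$, which is self-concordant, and let $\Phi_0=\phi_0^*$. Solving $z_j=2x_j/(1-|x_j|^2)$ gives
$$(\nabla\Phi_0(z))_j=a(r_j^2)\,e^{\mathrm i\vartheta_j},\qquad a(I)=\sqrt{1+1/I}-I^{-1/2}.$$
For $r_j\ge1$, the Hessian of $\Phi_0$ in the $j$th plane has radial eigenvalue $\Theta(r_j^{-2})$ and tangential eigenvalue $\Theta(r_j^{-1})$.

Conjugation preserves inequalities of the form $|D^3\Phi|\le C(D^2\Phi)^{3/2}$. Indeed, with $H=\nabla^2\Phi$, at corresponding points
$$D^2\Phi^*[Hv,Hv]=D^2\Phi[v,v],\qquad D^3\Phi^*[Hv,Hv,Hv]=-D^3\Phi[v,v,v].$$

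Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac14]$ and equals one on $[\frac12,\infty)$. Fix a smooth $2\pi$-periodic $h$ with $|h|\le\epsilon$ and $h(\psi)=\psi/2-\psi^2/4$ for $|\psi|\le\epsilon$. Put
$$\psi=\vartheta_2-N\vartheta_1,\qquad f(z)=\chi\Big(\frac{r_1}{KN^2}\Big)\chi\Big(\frac{r_2}{KN}\Big)h(\psi),\qquad\Phi=\Phi_0+f .$$

Let $z$ lie in the support of $f$, and let $D^2\Phi_0(z)[v,v]=1$. The ratios $\zeta_j=v_j/z_j$ satisfy $|\zeta_j|=O(1)$ and $|\mathrm{Im}\,\zeta_j|=O(r_j^{-1/2})$. The $k$th derivative of $\log z_j$ along $v$ is $(-1)^{k-1}(k-1)!\,\zeta_j^k$. So the first three derivatives of $\log r_j$ are $O(1)$, and those of $\psi$ are
$$O(r_2^{-1/2}+Nr_1^{-1/2})=O(K^{-1/2}).$$
The cutoffs have bounded derivatives as functions of $\log r_j$. Hence the second and third derivatives of $f$ along $v$ are $O(\epsilon)+O_\epsilon(K^{-1/2})$. Choose $\epsilon$ and $K$ so that they are at most $0.1$ in absolute value.

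Then $D^2\Phi[v,v]\ge0.9$ and $|D^3\Phi[v,v,v]|\le2.1$. So $\Phi$ has positive definite Hessian and satisfies $|D^3\Phi|\le4(D^2\Phi)^{3/2}$ everywhere. Since $|\Phi^*-\phi_0|\le\epsilon$, the function $\Phi^*$ has domain $X^\circ$ and diverges at its boundary. It follows that
$$\phi(x)=4\big(\Phi^*(x)-\langle\bar z,x\rangle\big),\qquad\bar z=(KN^2,KN),$$
is a self-concordant regularizer. It differs from $4\phi_0$ by $O(KN^2)$, which gives the bound on $\Lambda_T$.

In the variable $z^t=\bar z+y^t/4$, FTRL reads
$$z^{t+1}=z^t+\mathrm ix^t\quad(t\ge0),\qquad x^t=\nabla\Phi(z^t)\quad(t\ge1).$$

**Step 2: The dynamics near resonance.** Define
$$p=\frac{r_1^2+Nr_2^2}{N^2+N},\qquad m=r_2^2-p,$$
so that $r_2^2=p+m$ and $r_1^2=N^2p-Nm$. We will show that, for $t\ge1$, the orbit stays in
$$\mathcal R=\{p\ge K^2N^2/2,\ \ |m|\le p^{3/4},\ \ |\psi|\le\epsilon\}.$$
In $\mathcal R$ both cutoffs are locally equal to one. Put $a_j=a(r_j^2)$, $b_2=(1-\psi)/2$ and $b_1=-Nb_2$. Then
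$$x_j=e^{\mathrm i\vartheta_j}(a_j+\mathrm ib_j/r_j),\qquad z_j+\mathrm ix_j=e^{\mathrm i\vartheta_j}(r_j-b_j/r_j+\mathrm ia_j).$$

Write $\Delta$ for the increment over one step from a point of $\mathcal R$. Then $\Delta r_j^2=|x_j|^2-2b_j$, where $|x_j|^2=a_j^2+O(1/p)$ lies in $[\frac12,1]$. Therefore
$$\Delta p=\frac{|x_1|^2+N|x_2|^2}{N^2+N}\in\Big[\frac1{2N},\frac1N\Big].\tag{3}$$
Using $a'(I)=O(I^{-3/2})$ and $|m|\le p^{3/4}$, we get
$$\Delta m=\psi-c(p)+O(p^{-3/4}),\qquad c(p)=1-a(p)^2+\frac{a(N^2p)^2+Na(p)^2}{N^2+N}.\tag{4}$$
Here $c(p)=O(p^{-1/2}+1/N)=O(1/K)$ and $c'(p)=O(p^{-3/2})$.

Let $\omega(I)=\arctan(a(I)/\sqrt I)$. Then $\Delta\vartheta_j=\omega(r_j^2)+O(|b_j|r_j^{-3})$. Tracking $\psi$ as a real number, we obtain
$$\Delta\psi=u(m,p)+O(p^{-3/2}),\qquad u(m,p)=\omega(p+m)-N\omega(N^2p-Nm).\tag{5}$$

**Step 3: A Lyapunov function.** The function $\omega$ is analytic in $I^{-1/2}$ near zero, with leading term $I^{-1/2}$. So for large $p$ and $|m|\le2p^{3/4}$, we may write $u=u_0+u_1$ with
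$$u_0=(p+m)^{-1/2}-(p-m/N)^{-1/2}.$$
For $0\le k\le2$, the $k$th-order partial derivatives of $u_0$ are $O(p^{-1/2-k})$, and those of $u_1$ are $O(p^{-1-k})$. Since $u_0(0,p)=0$, we have $u=O(p^{-3/4})$.

Let $U(m,p)=-\int_0^mu(\mu,p)\,d\mu$. On the same region, $U$ has three properties.

1. Since $\partial_mu_0\le-\frac14p^{-3/2}$,
$$\tfrac18m^2p^{-3/2}-O(p^{-1/4})\le U\le O(m^2p^{-3/2}+p^{-1/4}).$$
2. The derivative $\partial_pu_0(\mu,p)$ has the sign of $\mu$, so $u_0$ contributes nonpositively to $\partial_pU$. Thus $\partial_pU\le O(p^{-5/4})$.
3. All second partial derivatives of $U$ are $O(p^{-3/2})$.

Define $G=U+\frac12(\psi-c(p))^2$. A step from $\mathcal R$ has $\Delta m=O(1)$, so it stays in the region where these properties hold. Taylor's theorem and (3)–(5) give
$$\Delta U\le-u\,(\psi-c)+O(p^{-3/2}+p^{-5/4}\Delta p),$$
$$\Delta\big[\tfrac12(\psi-c)^2\big]=u\,(\psi-c)+O(p^{-3/2}).$$
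The leading terms cancel. Since $1\le2N\Delta p$,
$$\Delta G\le O\big(Np^{-3/2}+p^{-5/4}\big)\,\Delta p .\tag{6}$$

**Step 4: The orbit is trapped.** For every $x^0\in X$, the point $z^1=\bar z+\mathrm ix^0$ has
$$p=K^2N^2+O(K),\qquad m=O(KN),\qquad\psi=O(1/(KN)).$$
So it lies in $\mathcal R$, and $G=O(1/K)$ there.

Suppose $z^1,\dots,z^t\in\mathcal R$. Sum (6) and compare with an integral in $p$. The total increase of $G$ up to time $t+1$ is
$$O\big(N(KN)^{-1}+(KN)^{-1/2}\big)=O(1/K),$$
uniformly in $t$. By property 1, at time $t+1$,
$$m^2p^{-3/2}+(\psi-c(p))^2=O(1/K).$$
For $K$ large this gives $z^{t+1}\in\mathcal R$, completing the induction.

By (3), at time $T+1$ we have $p\ge T/(2N)$, and so $r_1^2\ge N^2p/2\ge NT/4$. Since $\sum_{t=0}^TAx^t=\frac12(z^{T+1}-\bar z)$,
$$\mathrm{Reg}(T)\ge\tfrac12\,|z_1^{T+1}-\bar z_1|\ge\tfrac14\sqrt{NT}-KN^2 .\qquad∎$$

## Appendix D: Separable Regularizers

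### D.1 Proof of Lemma 3

Let $x=Q(y)$, $x'=Q(y')$ and $\xi_i=\theta_i'(x_i')-\theta_i'(x_i)$. On each simplex factor, $\xi$ and $y'-y$ differ by a constant vector. Also $\min_i\xi_i\le0\le\max_i\xi_i$ on that factor, because both strategies sum to one. Hence
$$|\xi_i|\le|y'-y|_X,\qquad\langle y'-y,x'-x\rangle=\sum_i|\xi_i|\,|x_i'-x_i| .$$
It therefore suffices to prove, for each $\theta=\theta_i$ and all $a,b\in(0,1]$,
$$\theta''(a)\,|b-a|\le g(|\xi|)\,|\xi|,\qquad\text{where }\xi=\theta'(b)-\theta'(a).\tag{7}$$

For order $q$, put $\kappa(a)=a^{-q}$ and $\ell=a$. For exponential order, put $\kappa(a)=a^{-4}e^{1/a}$ and $\ell=a^2$. In both cases $\kappa$ is decreasing. The ratio $\kappa(a+\ell)/\kappa(a)$ is at least $2^{-q}$ in the first case and $1/(16e)$ in the second.

If $b\le a+\ell$, then $\theta''\ge c\,\theta''(a)$ between $a$ and $b$, for a constant $c>0$. So (7) holds with a constant in place of $g$.

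If $b>a+\ell$, then $\xi\ge c\,\ell\,\kappa(a)$, and so $\theta''(a)|b-a|\le C\xi/\ell$. It remains to bound $1/\ell$.

- For order $q$, we have $\xi\ge c\,a^{1-q}$, which gives $1/\ell\le C\xi^{1/(q-1)}$.
- For exponential order, we have $\xi\ge c\,e^{1/a}$, which gives $1/\ell\le C\log^2(e+\xi)$.

This proves (7). ∎

### D.2 Proofs of Theorem 3 and Theorem 4(a)

By Lemma 1, we may assume $W(T)=O(\log T)$.

**Order $q$.** Lemmas 2 and 3 give $S(T)=O(\lceil T/\tau\rceil+\tau^{q/(q-1)}\log T)$. Taking $\tau=\lceil T^{(q-1)/(2q-1)}\rceil$ yields
$$S(T)=\tilde O\big(T^{q/(2q-1)}\big).$$
If there is an interior equilibrium, Proposition 1(b) finishes the proof.

Otherwise we use Proposition 1(a). Shrink toward the uniform strategies and integrate $\theta_i''$ twice. For $q\le2$ this gives $\Lambda(\lambda)=O(1+\log(1/\lambda))$, and we take $\lambda=1/T$. For $q>2$ it gives $\Lambda(\lambda)=O(\lambda^{2-q})$. We then take $\lambda=T^{-1/(q-1)}$, which contributes $O(T^{(q-2)/(q-1)})$.

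**Exponential order.** Lemmas 2 and 3 give $S(T)=O(\lceil T/\tau\rceil+\tau\log^2(e+\tau)\log T)$. Take $\tau=\lceil\sqrt T/\log^{3/2}T\rceil$ and apply Proposition 1(b). ∎

### D.3 Proof of Theorem 4(b)

Equilibria are rest points and form a convex set, so the interior equilibrium $x^*$ is the only equilibrium. It satisfies $Ax^*=0$, and hence $\langle x^*,y^t\rangle=0$ for all $t$.

The equation $x^1=x^*$ is the affine condition $\eta PAx^0=\nabla\phi(x^*)$. If it held for every $x^0$, then taking $x^0=x^*$ would give $PAx=0$ throughout $\Delta_n$, and every point would be a rest point. So $x^1\ne x^*$ for almost every $x^0$. Fix such an $x^0$.

**The energy.** Let $D_\phi$ be the Bregman divergence, and put
$$E_t=\phi^*(y^t)+\phi(x^*)=D_\phi(x^*,x^t).$$
Since $\langle y^{t+1},x^t\rangle=\langle y^t,x^t\rangle$ and $\phi$ is strongly convex,
$$E_{t+1}-E_t=D_\phi(x^t,x^{t+1})\ge c\,\|x^{t+1}-x^t\|_2^2\qquad(t\ge1).\tag{8}$$
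Thus $E_t\ge E_1>0$, and the iterates stay away from $x^*$.

Evaluating the definition of $\phi^*$ at $\frac12(e_i+x^*)$ gives $\max_iy_i^t\le2E_t+O(1)$. Because $\langle x^*,y^t\rangle=0$ and $x^*$ is interior, it follows that
$$\|y^t\|_\infty=O(E_t).\tag{9}$$

**Quiet rounds.** Each rest point $\hat x\ne x^*$ fails to be an equilibrium, so some coordinate of $A\hat x$ is positive. Choose $\gamma>0$ and disjoint open neighborhoods of these rest points, such that on each neighborhood a fixed coordinate of $Ax$ is at least $\gamma$.

Call round $t$ *quiet* if $E_{t+1}-E_t\le\epsilon$. We claim that, for small enough $\epsilon>0$, the points $x^t$ and $x^{t+1}$ lie in a common neighborhood whenever $t$ is quiet.

Suppose not, and take violating rounds whose increments tend to zero. By (8), along a subsequence both $x^t$ and $x^{t+1}$ converge to one point $\hat x\ne x^*$. For $i\in\mathrm{supp}(\hat x)$, the difference $\theta_i'(x_i^{t+1})-\theta_i'(x_i^t)$ tends to zero. These differences equal $\eta(Ax^t)_i$ up to a common shift. So $A\hat x$ is constant on the support of $\hat x$, and that constant is $\langle\hat x,A\hat x\rangle=0$. Hence $\hat x$ is a rest point, and both iterates eventually lie in its neighborhood. This contradiction proves the claim.

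**Counting.** During a run of consecutive quiet rounds, one fixed coordinate of $y^t$ grows by at least $\eta\gamma$ per round. By (9), each such run within $[1,T]$ has length $O(E_{T+1})$. At most $E_{T+1}/\epsilon$ rounds in $[1,T]$ are not quiet. Therefore $T=O(E_{T+1}^2)$, and
$$\eta\,\mathrm{Reg}(T)=\max_iy_i^{T+1}\ge\phi^*(y^{T+1})+\min\phi=E_{T+1}-O(1)=\Omega(\sqrt T).\qquad∎$$
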